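# Robust Certificates without Dimension: How Far a Margin Can Shorten a Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Hanneke, Pabbaraju and Saless explain a prediction by a *certificate*: a subset of the training data that forces the predicted label even if $b$ training labels are corrupted. For halfspaces, their size bounds all grow with the dimension. When $b=0$, assuming a margin $\gamma$ removes this dependence, and $O(1/\gamma^2)$ examples suffice. We determine how much a margin helps when $b>0$.

Suppose that the full dataset withstands $B\ge b$ corruptions. For all $b$ and $B$ and all small $\gamma$, we find the worst-case size of the shortest certificate, up to a constant factor in the exponent. For $B=b$ it is $\binom{b+\lceil\gamma^{-2}\rceil}{b}^{\Theta(1)}$, even on clean data that is separable with constant margin. For $B=\alpha b$, with $\alpha\ge2$ and $b\ge\gamma^{-2}$, it is
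$$b\cdot\gamma^{-\Theta(1)}\cdot\exp\Big(\Theta\big(1/(\alpha\gamma)^2\big)\Big).$$
Thus the surplus $\alpha$ acts as a multiplier on the margin. Once $\alpha\ge 8/\gamma$, the size is $\Theta(b/\gamma+1/\gamma^2)$. We deduce a matching trade-off between sample size and certificate size for i.i.d. data, whose lower bound applies to every reweighting scheme.

## 1 Introduction

A learner can justify its prediction at a point $x$ by showing a few training examples that leave no other label possible. Blum, Hanneke, Pabbaraju and Saless [BHPS25] call such a subset a *$b$-robust certificate* if every hypothesis that predicts otherwise makes more than $b$ mistakes on it. For halfspaces in $\mathbb R^d$, they obtain certificates of size $(d+b)^{O(b)}$ in the worst case and $(b+1)d$ from a large enough sample. In a favorable example, reweighting brings this down to $O(b+d)$.

None of these bounds is useful for a kernel classifier, or whenever $d$ exceeds the number of examples. The usual remedy is a margin. Suppose the reader of an explanation accepts that the target has margin $\gamma$. Without corruptions, the Perceptron argument then gives a certificate of size $O(1/\gamma^2)$ in any dimension. One might hope that $\mathrm{poly}(b,1/\gamma)$ examples suffice with corruptions, at least when the data contains much more evidence than the certificate needs.

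We show that this hope fails, and we determine how much extra evidence repairs it. Let $N(b,B,\gamma)$ be the worst-case size of the shortest certificate for budget $b$ and margin $\gamma$, inside a dataset that is itself a certificate for budget $B$ and margin $\gamma/2$. We call $B/b$ the *surplus*.

### 1.1 Main Contributions

1. We prove matching lower and upper bounds on $\log\big(N(b,B,\gamma)/(b+1)\big)$ for all $1\le b\le B$ and all small $\gamma$ (Theorem 3.3). The main regimes are as follows.

   | Budget of the dataset | Worst-case certificate size |
   |---|---|
   | $B=b$ | $\binom{b+\lceil\gamma^{-2}\rceil}{b}^{\Theta(1)}$ |
   | $B=(1+\delta)b$, with $\frac1{b\gamma^2}\le\delta\le\frac12$ | $b\,(1/\delta)^{\Theta(1/\gamma^2)}$ |
   | $B=\alpha b$, with $\alpha\ge2$ and $b\ge\gamma^{-2}$ | $b\,\gamma^{-\Theta(1)}\exp(\Theta(1/(\alpha\gamma)^2))$ |

   The hard datasets are uncorrupted, and they are $B$-robust certificates against all halfspaces in the sense of [BHPS25].

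2. For $B\ge8b/\gamma$ we show that $N=\Theta(b/\gamma+1/\gamma^2)$ (Theorem 5.1). This beats concatenating $b+1$ ordinary certificates, which can cost $\Theta(b/\gamma^2)$. For $\ell_1$ margins, the size falls from polynomial to logarithmic in the dimension at a surplus of the same order (Proposition 5.2).

3. Let $\varepsilon_x$ be the certificate coefficient of [BHPS25]. For large $b$, a sample of size $O(b/\varepsilon_x)$ contains some certificate. We show that the worst-case sample size needed for a certificate of size $b\cdot\mathrm{poly}(1/\gamma)$ is larger by a factor $\Theta\big(1/(\gamma\sqrt{\log(1/\gamma)})\big)$ (Theorem 6.1).

### 1.2 Context and Related Work

The model of [BHPS25] builds on the robustly reliable learners of [BBHS22]. For halfspaces, it leads to Carathéodory's theorem with tolerance [BP90, MO11, Tuz89], where the known bounds depend on the dimension. The extremal examples in that area use a small core together with one extra point for each subset of the core. Our construction follows this pattern, and the work lies in controlling the margin and the surplus together.

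The case $b=0$ of our problem is classical. It follows from Novikoff's Perceptron bound [Nov62] or Maurey's sampling argument [Pis81]. Adiprasito, Bárány, Mustafa and Terpai [ABMT20] develop such dimension-free theorems systematically. Combining this case with Bollobás's inequality [Bol65] gives the upper bound for $B=b$, and we claim no novelty for that step. We know of no earlier lower bounds that match it, and of no earlier trade-off with surplus in the dimension-free setting. Peeling $b+1$ layers to handle outliers is used by Agarwal, Har-Peled and Yu [AHY08], whose coresets have size exponential in the dimension.

The quantity $\alpha\gamma$ also governs the running time of $\alpha$-approximate agnostic learners for large-margin halfspaces [LS11, BS12, DKM19]. In particular, Diakonikolas, Kane and Manurangsi [DKM19] give a proper learner whose running time has exponent $\tilde O(1/(\alpha\gamma)^2)$. This suggested the form of our answer. Their hardness reductions, like our construction, use sparse indicator vectors as weights. Their lower bounds are conditional, and nearly match for constant $\alpha$. Ours concern certificate size, are unconditional, and match at every surplus.

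Our main upper bound was inspired by Eldan's decompositions of measures [Eld20], which spend entropy to reduce covariance. We use a finite variational problem adapted to counting mistakes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb B^d$ for the Euclidean unit ball and $\ln^+t=\max\{0,\ln t\}$. A halfspace is $h_w(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=+1$. A dataset is a finite sequence $S=((x_i,y_i))_{i\in[n]}$ in $\mathbb B^d\times\{\pm1\}$, with repeats allowed. For a test pair $(x,y)\in\mathbb B^d\times\{\pm1\}$, put
$$z_i=y_ix_i\quad(i\in[n]),\qquad z_0=-yx.$$
Budgets are integers, and $0<\gamma\le1/4$ throughout.

### 2.2 Formal Setting

Following [BHPS25], $S$ is a *$B$-robust certificate* for $(x,y)$ if every halfspace that labels $x$ as $-y$ makes more than $B$ mistakes on $S$. They also require some hypothesis to make at most $B$ mistakes. That requirement passes to subsets, and all our hard datasets are perfectly separable, so we leave it implicit.

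**Definition 2.1 (Margin Certificate).** A vector $w\in\mathbb B^d$ is a *$\gamma$-rival* if $\langle w,z_0\rangle\ge\gamma$. A vector $w$ *$\gamma$-misses* example $i$ if $\langle w,z_i\rangle<\gamma$. A dataset is a *$(b,\gamma)$-certificate* for $(x,y)$ if every $\gamma$-rival $\gamma$-misses more than $b$ of its examples.

Suppose the target $w^\star\in\mathbb B^d$ has margin $\gamma$ at $x$ and on all uncorrupted examples, and at most $b$ examples are corrupted. A $(b,\gamma)$-certificate then shows that $w^\star$ is not a rival, so the label of $x$ is $y$. Note that a $B$-robust certificate is a $(B,\gamma')$-certificate for every $\gamma'>0$.

**Definition 2.2 (Worst-Case Size).** For $0\le b\le B$, let $N(b,B,\gamma)$ be the least $N$ such that, in every dimension, every $(B,\gamma/2)$-certificate contains a $(b,\gamma)$-certificate with at most $N$ examples.

Some gap between the two margins is necessary. Without one there is no dimension-free bound, even for $b=0$ (Appendix A.3).

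## 3 Worst-Case Lower Bounds on Certificate Size

How long can the shortest certificate be when the dimension is unrestricted? We build hard datasets from configurations that surround the origin. A sequence $u_1,\dots,u_n\in\mathbb B^d$ has *depth more than $B$* if, for every $w\in\mathbb R^d$, more than $B$ of its entries satisfy $\langle w,u_i\rangle\le0$. Its *lift* is the dataset with $x_i=(u_i,1)/\sqrt2$ and $y_i=+1$, together with the test pair $x=(0,1)$, $y=+1$. The target $w^\star=x$ has margin at least $1/\sqrt2$ on all these points.

**Lemma 3.1 (Lifting).**

(a) If the sequence has depth more than $B$, its lift is a $B$-robust certificate.

(b) If the lift is a $(b,\gamma)$-certificate, then every $w\in\mathbb B^d$ has $\langle w,u_i\rangle<4\gamma$ for more than $b$ indices $i$.

*Proof.* A halfspace $(w,t)$ that labels $x$ negatively has $t<0$. It therefore errs whenever $\langle w,u_i\rangle\le0$, which proves (a).

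For (b), the vector $(w/\sqrt2,-\gamma)$ is a $\gamma$-rival. If $\langle w,u_i\rangle\ge4\gamma$, its inner product with $x_i$ is at least $2\gamma-\gamma/\sqrt2\ge\gamma$. ∎

**Example 3.2 (Simplices).** Let $v_0,\dots,v_k$ be unit vectors with pairwise inner products $-1/k$. They sum to zero, so $B+1$ copies of each have depth more than $B$.

First take $k=\lfloor1/(4\gamma)\rfloor$. The vector $-v_j$ has inner product at least $4\gamma$ with every other vertex. A certificate must therefore contain $b+1$ copies of each vertex.

Next take $k\ge\gamma^{-2}$. The mean $\bar v$ of $t\le1/(32\gamma^2)$ distinct vertices has inner product $\|\bar v\|^2=(1-\frac{t-1}k)/t\ge16\gamma^2$ with each of them. Applying Lemma 3.1(b) to $\bar v/\|\bar v\|$ shows that copies of these vertices cannot form a certificate. Together,
$$N(b,B,\gamma)\ge\max\Big\{\frac{b+1}{4\gamma},\ \frac1{32\gamma^2}\Big\}.\tag{1}$$

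Unless the surplus is large, the truth is far above (1).

**Theorem 3.3 (Size of Margin Certificates).** For $1\le b\le B$ and $\gamma\le2^{-9}$, define $\Lambda=\Lambda_1+\Lambda_2$, where
$$\Lambda_1=b\ln\Big(1+\frac b{B^2\gamma^2}\Big),\qquad \Lambda_2=\frac1{\gamma^2}\ln^+\frac b{B-b+\gamma^{-2}}.$$
There are absolute constants $c,C>0$ such that
$$(b+1)\big(e^\Lambda/\gamma\big)^c\le N(b,B,\gamma)\le(b+1)\big(e^\Lambda/\gamma\big)^C.$$
The lower bound is attained by $B$-robust certificates that are separable with margin $1/\sqrt2$.

One construction gives all the exponential lower bounds. Fix integers $1\le a<k$ and $1\le r\le k$, and put $\beta=a/k$. With $e_0,\dots,e_k$ orthonormal, define *core vectors* and *blocking vectors* by
$$p_v=\frac{e_0+e_v}{\sqrt2}\quad(v\in[k]),\qquad q_R=-\frac1r\sum_{v\in R}p_v\quad(R\subseteq[k],\ |R|=r).$$
For a uniformly random $a$-subset $A\subseteq[k]$, let
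$$\kappa=\Pr\big[\,|A\cap R|<\beta r/2\,\big].$$
This probability does not depend on $R$.

**Lemma 3.4 (Many Blocking Vectors Are Needed).** Suppose that
$$\beta\ge32\gamma\sqrt{\min\{a,k-a\}}.\tag{2}$$

(a) For every $w$, either $\langle w,q_R\rangle\le0$ for some $R$, or $\langle w,p_v\rangle\le0$ for at least $k-r+1$ values of $v$.

(b) Let $T$ be a sequence of core and blocking vectors, with $t$ core entries. If its lift is a $(b,\gamma)$-certificate, then $b+1\le\beta t+\kappa|T|$.

(c) If $\ell$ is an integer with $(k-r+1)\ell>B$, then $\kappa\,N(b,B,\gamma)\ge b+1-a\ell$.

*Proof.* If $\langle w,p_v\rangle>0$ for all $v$ in some $r$-set $R$, then $\langle w,q_R\rangle<0$. This proves (a).

For (b), associate with each $a$-set $A$ the vector
$$u_A=-\frac{3\beta}4e_0+\sum_{v\in[k]}\big(\beta-\mathbf 1[v\in A]\big)e_v.$$
Then $\|u_A\|^2=9\beta^2/16+a(k-a)/k\le2\min\{a,k-a\}$. Also,
$$\sqrt2\,\langle u_A,p_v\rangle=\frac\beta4-\mathbf 1[v\in A],\qquad \sqrt2\,\langle u_A,q_R\rangle=\frac{|A\cap R|}r-\frac\beta4.$$
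Let $w_A=u_A/\sqrt{2\min\{a,k-a\}}$, which lies in the unit ball. By (2), it has inner product at least $4\gamma$ with $p_v$ when $v\notin A$, and with $q_R$ when $|A\cap R|\ge\beta r/2$.

For random $A$, the expected number of entries of $T$ with inner product below $4\gamma$ is thus at most $\beta t+\kappa|T|$. By Lemma 3.1(b), this number is always at least $b+1$.

For (c), take $\ell$ copies of each core vector and $B+1$ copies of each blocking vector. By (a), the depth is more than $B$, so the lift is a $B$-robust certificate. Every subsequence has $\beta t\le\beta k\ell=a\ell$, and (b) applies. ∎

*Proof of the lower bound in Theorem 3.3.* Write $N=N(b,B,\gamma)$ and $L=b/(B\gamma)^2$. Given an integer $1\le a\le b/2$, set
$$\ell=\lfloor b/(2a)\rfloor,\qquad r=\lceil B/\ell\rceil,\qquad k=2r.\tag{3}$$
Then $(k-r+1)\ell>B$ and $a\ell\le b/2$. Since $\ell\ge b/(4a)$, we have $2a\le r\le8aB/b$, and so $\beta\ge b/(16B)$. Hoeffding's inequality for sampling without replacement [Hoe63] gives
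$$\kappa=\Pr\big[\,|A\cap R|<a/4\,\big]\le e^{-a/8}.$$

Choose $a=\lfloor b\min\{1/2,\,2^{-18}L\}\rfloor$. Then $32\gamma\sqrt a\le b/(16B)$, so (2) holds. Lemma 3.4(c) yields
$$N\ge\frac{b+1}2\,e^{a/8}.\tag{4}$$
If this choice gives $a=0$, then (4) follows from (1).

For $L\le2^{32}$, inequality (4) gives $\ln\frac N{b+1}\ge\Omega(\Lambda_1)-1$. Appendix A.1 makes two further choices of parameters in Lemma 3.4. The first gives the same inequality for $L>2^{32}$. The second shows that either $\ln\frac N{b+1}\ge\Omega(\Lambda_2)$ or $\Lambda_2=O(\Lambda_1)$. Hence in all cases
$$\ln\frac N{b+1}\ge\Omega(\Lambda)-1.$$
By (1) and $\gamma\le2^{-9}$, also $\ln\frac N{b+1}\ge\frac12\ln\frac1\gamma+1$. Averaging these two inequalities finishes the proof. ∎

**Remark 3.5 (Carathéodory with Tolerance).** Suppose the origin stays in the convex hull of a finite sequence in the unit ball after any $B$ deletions. By Lemma 3.1 and Theorem 3.3, some subsequence of size $(b+1)(e^\Lambda/\gamma)^{C}$ has its convex hull at distance less than $4\gamma$ from the origin after any $b$ deletions. Our lower bounds use only the conclusion of Lemma 3.1(b), so this statement is also optimal up to the value of $C$.

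## 4 Matching Upper Bounds by Reweighting Hypotheses

The lower bound used a distribution of rivals that each miss few core vectors, while their mean misses all of them. We now show that the cost of repairing such a mean controls certificate size.

**Definition 4.1 (Admissible Cost).** A number $K\ge0$ is *admissible* for $(b,B,\gamma)$ if the following holds in every dimension. Let $(z_i)_{i\in U}$ be a finite family in $\mathbb B^d$. Let $\pi$ be a finitely supported distribution on vectors of $\mathbb B^d$ that each $\gamma$-miss at most $b$ indices of $U$. Then there is a distribution $\rho$, with $\rho\le e^K\pi$ pointwise, whose mean $(\gamma/2)$-misses at most $B$ indices of $U$.

**Lemma 4.2 (Peeling).** If $K$ is admissible, then $N(b,B,\gamma)\le17(b+1)e^{2K}/\gamma^2$.

*Proof.* Let $S$ be a $(B,\gamma/2)$-certificate, and let $U\subseteq[n]$. Let $W$ be the set of $\gamma$-rivals that $\gamma$-miss at most $b$ indices of $U$, and suppose $W\ne\emptyset$. We will find at most $17e^{2K}/\gamma^2$ indices outside $U$ such that every $w\in W$ $\gamma$-misses one of them. Starting from $U=\emptyset$ and adding such a set at most $b+1$ times then proves the lemma.

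Put $\phi_i(w)=\max\{0,\gamma-\langle w,z_i\rangle\}$ and $\tau=e^{-K}\gamma/2$. Given a finitely supported $\pi$ on $W$, take $\rho$ from Definition 4.1. Its mean $\bar w$ is a $\gamma$-rival by convexity, so it $(\gamma/2)$-misses more than $B$ examples of $S$. One of them, say $i$, lies outside $U$. By Jensen's inequality,
$$\mathbb E_\pi\phi_i\ge e^{-K}\,\mathbb E_\rho\phi_i\ge e^{-K}\phi_i(\bar w)\ge\tau.$$
So the convex hull of $\{(\phi_i(w))_{i\notin U}:w\in W\}$ is disjoint from the open convex set $\{v:\max_iv_i<\tau\}$. Separating them gives a distribution $\mu$ on $[n]\setminus U$ with $\mathbb E_{i\sim\mu}\phi_i(w)\ge\tau$ for all $w\in W$.

Draw $i_1,\dots,i_t$ independently from $\mu$, and let $\sigma_j$ be independent random signs. The hinge function is $1$-Lipschitz, so symmetrization and contraction [SB14, Lemmas 26.2 and 26.9] give
$$\mathbb E\sup_{w\in\mathbb B^d}\Big(\mathbb E_{i\sim\mu}\phi_i(w)-\frac1t\sum_j\phi_{i_j}(w)\Big)\le\frac2t\,\mathbb E\Big\|\sum_j\sigma_jz_{i_j}\Big\|\le\frac2{\sqrt t}.$$
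For $t=\lfloor4/\tau^2\rfloor+1\le17e^{2K}/\gamma^2$, this is less than $\tau$. Hence some draw has $\sum_j\phi_{i_j}(w)>0$ for all $w\in W$, as required. ∎

The next lemma is the main step, and it produces the square of the surplus.

**Lemma 4.3 (Large Surplus).** If $b\ge1$ and $B\ge4b$, then $K=4b\ln\big(1+64b/(B\gamma)^2\big)$ is admissible.

*Proof.* Put $\theta=2b/B\le1/2$ and $\eta=B\gamma^2/16$. Let $\chi$ equal $1$ on $[0,\theta]$, decrease linearly to $0$ on $[\theta,2\theta]$, and vanish afterwards. Define $g$ and a concave $C^2$ function $\psi$ on $[0,1]$ by
$$g(t)=\frac{4\chi(t)}{t+\eta},\qquad\psi(0)=0,\qquad\psi'(t)=\int_t^1g.$$
Then $\psi''=-g$, and $0\le\psi'\le4\ln(1+2\theta/\eta)=K/b$.

Let $I_i(w)$ indicate that $w$ $\gamma$-misses $i$. Among distributions on the support of $\pi$, choose $\rho$ to minimize
$$F(\rho)=\sum_w\rho(w)\ln\frac{\rho(w)}{\pi(w)}+\sum_{i\in U}\psi\big(\mathbb E_\rho I_i\big).$$
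A minimizer exists by compactness. It has full support, because $t\ln t$ has derivative $-\infty$ at $0$ while $\psi'$ is bounded. Write $P_i=\mathbb E_\rho I_i$ and $\bar w=\mathbb E_\rho w$.

**The density of $\rho$.** The first-order condition is
$$\rho(w)\propto\pi(w)\exp\Big(-\sum_i\psi'(P_i)I_i(w)\Big).$$
At most $b$ terms of the sum are nonzero, so the exponent lies in $[-K,0]$. Therefore $\rho\le e^K\pi$.

**The misses of $\bar w$.** For $f$ with $\mathbb E_\rho f=0$, the second derivative of $F((1+tf)\rho)$ at $t=0$ is nonnegative. That is,
$$\sum_{i\in U}g(P_i)\big(\mathbb E_\rho[fI_i]\big)^2\le\mathbb E_\rho f^2.\tag{5}$$
Taking $f=I_i-P_i$ and keeping only the $i$-th term gives $g(P_i)P_i(1-P_i)\le1$. If $P_i\le\theta$, this implies $2P_i\le P_i+\eta$, so $P_i\le\eta$. Hence
$$P_i\le\theta\ \Longrightarrow\ g(P_i)\ge2/\eta.\tag{6}$$
Next, take $f$ to be each coordinate of $w-\bar w$ in (5), and sum over the coordinates:
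$$\sum_{i\in U}g(P_i)\,\big\|\mathbb E_\rho[(w-\bar w)I_i]\big\|^2\le\mathbb E_\rho\|w-\bar w\|^2\le1.\tag{7}$$

Suppose that $\langle\bar w,z_i\rangle<\gamma/2$ and $P_i\le\theta$. Whenever $I_i(w)=0$, we have $\langle w-\bar w,z_i\rangle\ge\gamma/2$. Since $\|z_i\|\le1$,
$$\big\|\mathbb E_\rho[(w-\bar w)I_i]\big\|=\big\|\mathbb E_\rho[(w-\bar w)(1-I_i)]\big\|\ge(1-P_i)\frac\gamma2\ge\frac\gamma4.$$
By (6), this index contributes at least $\gamma^2/(8\eta)=2/B$ to (7). There are thus at most $B/2$ such indices.

Finally, $\sum_iP_i\le b$, so at most $b/\theta=B/2$ indices have $P_i>\theta$. In total, $\bar w$ $(\gamma/2)$-misses at most $B$ indices. ∎

For $B\ge4b$, the two lemmas give the explicit bound
$$N(b,B,\gamma)\le\frac{17(b+1)}{\gamma^2}\Big(1+\frac{64b}{B^2\gamma^2}\Big)^{8b}\le\frac{17(b+1)}{\gamma^2}\exp\Big(\frac{512\,b^2}{B^2\gamma^2}\Big).\tag{8}$$
Two more conventional arguments cover smaller surpluses.

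**Lemma 4.4 (Small Surplus).** If $1\le b<B$, then $K=4\gamma^{-2}\ln\frac B{B-b}$ is admissible.

*Proof.* Let $u$ maximize $G(u)=\ln\mathbb E_\pi e^{\langle u,w\rangle}-\|u\|^2/(4K)$, and let $\rho(w)\propto\pi(w)e^{\langle u,w\rangle}$. Since $G(u)\ge G(0)=0$,
$$\rho(w)/\pi(w)\le\exp\big(\|u\|-\|u\|^2/(4K)\big)\le e^K.$$
Stationarity shows that the mean of $\rho$ is $\bar w=u/(2K)$. The inequality $G(u+v)\le G(u)$ then reads
$$\mathbb E_\rho e^{\langle v,w-\bar w\rangle}\le e^{\|v\|^2/(4K)}.$$
Suppose $\langle\bar w,z_i\rangle<\gamma/2$. Markov's inequality with $v=K\gamma z_i$ gives
$$\Pr_\rho[\langle w,z_i\rangle\ge\gamma]\le e^{-K\gamma^2/4}=1-b/B.$$
So $w\sim\rho$ $\gamma$-misses each such $i$ with probability at least $b/B$. These probabilities sum to at most $b$, so there are at most $B$ such indices. ∎

**Lemma 4.5 (No Surplus).** With $k=\lfloor17/\gamma^2\rfloor$, we have $N(b,B,\gamma)\le k\binom{k+b}b$ for all $B\ge b$.

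*Proof.* The cost $K=0$ is admissible for $(0,0,\gamma)$, so $N(0,0,\gamma)\le k$. Let $S$ be a $(B,\gamma/2)$-certificate. Let $\mathcal G$ be the family of its index sets of size at most $k$ that are $(0,\gamma)$-certificates. Deleting at most $b$ examples from $S$ leaves a $(0,\gamma/2)$-certificate. Hence no set of at most $b$ indices meets every member of $\mathcal G$.

Take a minimal subfamily $G_1,\dots,G_t$ with this property. By minimality, there are sets $D_j$ of size at most $b$ such that $G_i\cap D_j=\emptyset$ exactly when $i=j$. Bollobás's theorem [Bol65] states that any such system of set pairs has $t\le\binom{k+b}b$. The $\gamma$-misses of a $\gamma$-rival meet every $G_j$, so $\bigcup_jG_j$ is a $(b,\gamma)$-certificate. ∎

The upper bound in Theorem 3.3 follows by using the best of these three estimates. The comparison is in Appendix A.2.

## 5 Short Certificates from a Large Surplus

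The exponential factor in (8) disappears when the surplus reaches order $1/\gamma$. From that point on, we can find the size up to a constant factor.

**Theorem 5.1 (Additive Certificate Size).** If $B\ge8b/\gamma$, then $N(b,B,\gamma)=\Theta(b/\gamma+1/\gamma^2)$.

*Proof.* The lower bound is (1). For the upper bound, we look for sparse weights $\hat\lambda_0,\dots,\hat\lambda_n\ge0$ with
$$\gamma\sum_{i\ge0}\hat\lambda_i-\Big\|\sum_{i\ge0}\hat\lambda_iz_i\Big\|>2b\max_{i\ge1}\hat\lambda_i.\tag{9}$$
The examples of positive weight then form a $(b,\gamma)$-certificate. Indeed, for $w\in\mathbb B^d$, the sum $\sum_{i\ge0}\hat\lambda_i(\gamma-\langle w,z_i\rangle)$ is at least the left side of (9). For a $\gamma$-rival with at most $b$ misses among these examples, the same sum is at most the right side.

Let $Q$ be the set of probability vectors on $\{0,\dots,n\}$ with $\lambda_i\le1/(B+1)$ for $i\ge1$. Choose $\lambda\in Q$ to minimize the norm of $v=\sum_i\lambda_iz_i$. Suppose $\|v\|\ge\gamma/2$. Then $w=v/\|v\|$ satisfies $\sum_i\lambda_i'\langle w,z_i\rangle\ge\gamma/2$ for all $\lambda'\in Q$. The point mass at $0$ shows that $w$ is a $(\gamma/2)$-rival, and uniform weights on $B+1$ of its $(\gamma/2)$-misses give a contradiction. Hence $\|v\|<\gamma/2$.

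Put $t=\max\{576/\gamma^2,\,8b/\gamma\}$. Keep each $i\ge1$ independently with probability $p_i=\min\{1,t\lambda_i\}$. Let $\hat\lambda_i=\lambda_i/p_i$ if $i$ is kept and $\hat\lambda_i=0$ otherwise, and let $\hat\lambda_0=\lambda_0$. For $i\ge1$ we have $b\hat\lambda_i\le\gamma/8$ and $\operatorname{Var}\hat\lambda_i\le\lambda_i/t$. Therefore
$$X=\Big\|\sum_i(\hat\lambda_i-\lambda_i)z_i\Big\|+\Big|\sum_i(\hat\lambda_i-\lambda_i)\Big|$$
has expectation at most $2/\sqrt t\le\gamma/12$. By Markov's inequality, with probability at least $1/3$ we have $X\le\gamma/4$ and keep at most $3t$ examples. The left side of (9) then exceeds $\gamma/4$, and the right side is at most $\gamma/4$. ∎

This certificate is found by a convex program followed by sampling. A reader who is given the weights can check it by evaluating (9).

The gradual decay in Theorem 3.3 depends on Euclidean geometry. Let $N_1(b,B,\gamma,d)$ be defined like $N$, but for examples in $[-1,1]^d$ and weights with $\|w\|_1\le1$, as in boosting.

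**Proposition 5.2 (A Jump for $\ell_1$ Margins).**

(a) If $B\ge8b/\gamma$, then $N_1=O\big(b/\gamma+\log(2d)/\gamma^2\big)$.

(b) If $b\le B\le b/(256\gamma)$, and $a=\lfloor\ln d/\ln(1/\gamma)\rfloor$ lies in $[1,b/2]$, then $N_1\ge\frac{b+1}2e^{a/8}$.

*Proof.* For (a), repeat the preceding proof with the $\ell_\infty$ norm, obtaining $w$ from the minimax theorem. Each of the $d+1$ scalar sums in $X$ has variance at most $1/t$, and has independent centered terms bounded by $1/t$. By Bernstein's inequality and a union bound, $X\le\gamma/4$ with probability at least $2/3$ once $t\ge C\log(2d)/\gamma^2$.

For (b), use the parameters (3), so that $\beta\ge16\gamma$. Give $p_v$ one coordinate for each $a$-set $A$, equal to $\beta/4-\mathbf 1[v\in A]$. Define $q_R=-\frac1r\sum_{v\in R}p_v$, and use the multiplicities of Lemma 3.4(c). The depth is again more than $B$.

Append a coordinate $*$ equal to $1$, label every point $+1$, and take $x=e_*$. As in Lemma 3.1(a), this is a $B$-robust certificate. It fits in dimension $d$ because $\binom ka\le(e/\beta)^a<\gamma^{-a}\le d$.

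The rival $\frac12e_A-\gamma e_*$ has margin at least $\beta/8-\gamma\ge\gamma$ on $p_v$ when $v\notin A$, and on $q_R$ when $|A\cap R|\ge\beta r/2$. Averaging over $A$ gives $b+1\le b/2+e^{-a/8}N_1$. ∎

For fixed small $\gamma$ and $b$ of order $\log d$, the size thus falls from $d^{\Omega(1)}$ to $O(\log d)$ when the surplus grows by an absolute constant factor.

## 6 Distribution-Dependent Bounds on Sample Size

With i.i.d. data, surplus is obtained by drawing more examples. Let $\mathcal D$ be a distribution on $\mathbb B^d$, labeled by a halfspace $h^\star$. The certificate coefficient of [BHPS25] is
$$\varepsilon_x=\inf_{w:\,h_w(x)\ne h^\star(x)}\ \Pr_{z\sim\mathcal D}[h_w(z)\ne h^\star(z)].$$

**Theorem 6.1 (Sample Size versus Certificate Size).** Let $\alpha\ge32$ and $b\ge1$. Suppose $\varepsilon_x>0$, and draw $m=\lceil\alpha b/\varepsilon_x\rceil$ examples.

(a) Suppose $\alpha b\ge64\gamma^{-2}\ln(m+2)+16\ln(1/\delta)$. With probability at least $1-\delta$, even after any $b$ labels are flipped, the sample contains a $(b,\gamma)$-certificate for $(x,h^\star(x))$ of size at most
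$$17(b+1)\gamma^{-2}\exp\big(2^{15}/(\alpha\gamma)^2\big).$$

(b) Suppose $\alpha\gamma\le2^{-10}$. There are $\mathcal D$, $x$ and a target of margin $1/\sqrt2$, depending only on $\alpha$ and $\gamma$, with the following property. With probability at least $1-e^{-\alpha b}$, every $(b,\gamma)$-certificate for $(x,h^\star(x))$ in the uncorrupted sample has size at least
$$\tfrac{b+1}2\exp\big(2^{-24}/(\alpha\gamma)^2\big).$$

*Proof.*

**Upper Bound.** Suppose some $(\gamma/2)$-rival $(\gamma/2)$-misses at most $\alpha b/4$ examples of the clean sample. Run the Perceptron on $z_0$ and the examples it does not miss. By [Nov62], the output $v$ is a sum of at most $k=\lfloor4/\gamma^2\rfloor$ of these vectors, and has positive inner product with all of them. Thus $h_v(x)\ne h^\star(x)$, and $h_v$ makes at most $\alpha b/4$ mistakes on the sample.

There are at most $(m+2)^k$ sequences of indices that can describe $v$. Fix one, and condition on the examples it names. At least $m-k\ge m/2$ examples remain. If $h_v(x)\ne h^\star(x)$, the number of mistakes on them is binomial with mean at least $\alpha b/2$. By Chernoff and union bounds, the supposed rival exists with probability at most $(m+2)^ke^{-\alpha b/16}\le\delta$.

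Otherwise, after the flips, the sample is a $(B,\gamma/2)$-certificate with $B=\lfloor\alpha b/4\rfloor-b\ge\alpha b/8\ge4b$. Now apply (8).

**Lower Bound.** In Lemma 3.4, take
$$a=\lfloor2^{-20}/(\alpha\gamma)^2\rfloor\ge1,\qquad r=a\lceil8\alpha\rceil,\qquad k=2r.$$
Then $1/(32\alpha)\le\beta\le1/(16\alpha)$, condition (2) holds, and $\kappa\le e^{-a/8}$.

Put $\varepsilon=1/\big(2+\binom kr\big)$. Give the lift of each blocking vector mass $\varepsilon$, and the lift of each core vector mass $\varepsilon/r$. Lemma 3.4(a) shows that $\varepsilon_x\ge\varepsilon$. The expected number of core entries in the sample is therefore $2\varepsilon m\le4\alpha b$.

By a Chernoff bound, there are at most $8\alpha b$ core entries with probability at least $1-e^{-\alpha b}$. In that event, Lemma 3.4(b) gives $b+1\le b/2+e^{-a/8}|T|$ for every certificate $T$ in the sample. Since $a\ge2^{-21}/(\alpha\gamma)^2$, the claim follows. ∎

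**Remark 6.2.** For a fixed instance and fixed $\alpha,\gamma,\delta$, the condition in (a) holds for all large $b$. In this regime, certificates of size $b\cdot\mathrm{poly}(1/\gamma)$ have worst-case sample complexity
$$\Theta\left(\frac b{\varepsilon_x\,\gamma\sqrt{\log(1/\gamma)}}\right),$$
for any fixed polynomial of degree at least $3$. Part (b) covers every subset of the sample. It therefore applies to the rejection sampling of [BHPS25, Section 6] with any reweighting, even one chosen with full knowledge of $\mathcal D$.

## 7 Discussion

A margin makes robust certificates independent of the dimension, but it does not make them short. With constant surplus and a large budget, their worst-case size is exponential in $1/\gamma^2$. A surplus $\alpha$ divides that exponent by $\alpha^2$, and no selection rule does better.

Our bounds match up to constants in the exponent, which we have not optimized. Two questions remain. Can certificates of the size in Theorem 3.3 be found in time polynomial in that size and in the size of the input? What is the full trade-off for $\ell_1$ margins below the threshold in Proposition 5.2?

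## A Supplementary Proofs

In A.1 and A.2, we write $s=\gamma^{-2}\ge2^{18}$ and $L=sb/B^2$.

### A.1 Remaining Cases of the Lower Bound in Theorem 3.3

**The term $\Lambda_1$ when $L>2^{32}$.** In Lemma 3.4, take
$$\ell=1,\qquad a=\lceil b/2\rceil,\qquad k=\lfloor\sqrt a/(32\gamma)\rfloor,\qquad r=k-B.$$
Then $k\ge B\sqrt L/64\ge1024B$, condition (2) holds, and $k-r+1>B$.

If $|A\cap R|<\beta r/2$, then more than $a/2$ elements of $A$ lie in the $B$-element complement of $R$. Draw the elements of $A$ in order, and take a union bound over which draws land in that complement:
$$\kappa\le2^a(B/k)^{a/2}\le\big(256/\sqrt L\big)^{a/2}\le L^{-b/16}.$$
Since $a\le(b+1)/2$, Lemma 3.4(c) gives $N\ge\frac{b+1}2L^{b/16}$. Thus $\ln\frac N{b+1}\ge\Omega(\Lambda_1)-1$.

**The term $\Lambda_2$.** Put $\Delta=B-b+s$ and $M=b/\Delta$, so that $\Lambda_2=s\ln^+M$. If $M\le1$, this term vanishes. If $1<M<576$, then $B<2b$ and $s<b$. In that case $\Lambda_1\ge b\ln(1+s/(4b))\ge s/8$, so $\Lambda_2=O(\Lambda_1)$.

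Suppose $M\ge576$, and take
$$r=\lfloor2^{-14}s\rfloor\ge16,\qquad\ell=\lceil\Delta/r\rceil,\qquad k=r+\lfloor B/\ell\rfloor,\qquad a=k-3r.$$
Then $(k-r+1)\ell>B$. Since $\ell\le2\Delta/r$, we have $k\ge B/\ell\ge rM/2$. Hence $\beta\ge1/2\ge32\gamma\sqrt{3r}$, which gives (2). Moreover,
$$a\ell\le B-2r\ell\le B-2\Delta\le b-\Delta,$$
so $b+1-a\ell\ge\Delta+1\ge(b+1)/M$.

If $|A\cap R|<\beta r/2$, then more than $r/2$ elements of $R$ lie in the complement of $A$, which is a random $3r$-set. A union bound gives
$$\kappa\le2^r(3r/k)^{r/2}\le(24/M)^{r/2}\le M^{-r/4}.$$
By Lemma 3.4(c), $N\ge(b+1)M^{r/4-1}\ge(b+1)\exp(2^{-18}\Lambda_2)$. ∎

### A.2 The Upper Bound in Theorem 3.3

If $B\ge4b$, use the first inequality in (8) together with $1+64L\le(1+L)^{64}$.

Suppose $B<4b$. Then
$$\Lambda_1\ge\tfrac1{16}\,b\ln(1+s/b)\ge\tfrac{\ln2}{16}\min\{b,s\}.$$
If $b>s$ and $B-b>s$, then $\frac B{B-b}\le\frac{8b}{B-b+s}$. Lemma 4.4 gives an admissible cost of at most $4s\ln8+4\Lambda_2=O(\Lambda)$, and Lemma 4.2 applies.

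In the remaining cases, use Lemma 4.5. Here $s\le k\le17s$, and
$$\ln\binom{k+b}b\le b\ln(1+k/b)+k\ln(1+b/k).$$
The first term is $O(\Lambda_1)$. If $b\le s$, the second is at most $b=O(\Lambda_1)$. If $b>s$ and $B-b\le s$, the second is at most
$$17s\ln\frac{2b}s\le17s\ln\frac{4b}{B-b+s}=O(s+\Lambda_2)=O(\Lambda).$$
In every case, $N\le17(b+1)\gamma^{-2}e^{O(\Lambda)}$. ∎

### A.3 A Gap between the Margins Is Necessary

Let $v_0,\dots,v_k$ be the simplex of Example 3.2, for any $k\ge1$. Let $e$ and $x$ be orthonormal vectors orthogonal to it. Take the test pair $(x,+1)$ and the positive examples $\sigma e+\frac12v_i+\frac12x$, where $0<\sigma\le1/2$.

A $\gamma$-rival has $\langle w,x\rangle\le-\gamma$. Its average margin on these examples is therefore at most
$$\sigma\sqrt{1-\gamma^2}-\gamma/2.$$
Now fix $j$, and let $u$ be the unit vector in the direction of $\sigma e-v_j/(2k)$. On every example other than the $j$-th, the rival $-\gamma x+\sqrt{1-\gamma^2}\,u$ has margin
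$$\sqrt{\sigma^2+1/(4k^2)}\,\sqrt{1-\gamma^2}-\gamma/2.$$
Choose $\sigma$ slightly below $3\gamma/(2\sqrt{1-\gamma^2})$, so that the first quantity is below $\gamma$ and the second is above it. The dataset is then a $(0,\gamma)$-certificate of size $k+1$, and no proper subset is one. ∎
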